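# Sharp Mismatch Bounds for Binary Huffman and Exponential Huffman Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a prefix code is built for a nominal distribution $\mu$ and used on another distribution $\nu$. A Shannon code then has redundancy at most $\mathbb D(\nu\|\mu)+1$ bits, whereas a Huffman code can exceed this by an arbitrarily large amount. We show that every binary Huffman code has redundancy at most $\frac32\mathbb D(\nu\|\mu)+1$, and that this fails if either constant alone is lowered. More generally, for each fixed $\beta\ge0$ we find all bounds of the form $\lambda\mathbb D(\nu\|\mu)+C$ that hold for every binary exponential Huffman code with parameter $\beta$. These are the codes used by Baer, Rezaei, and Charalambous for minimax coding over a relative entropy ball. The matching examples are truncated geometric sources and two-symbol sources. We also find the exact worst-case redundancy over a ball of radius $R$, maximized over nominal distributions, for all $R$ above an explicit threshold. For ordinary Huffman codes the threshold is about $7.585$ bits, and we obtain the exact value for $R\le0.3$ as well.

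## I. Introduction

### A. Preliminaries

Huffman and Shannon codes both have redundancy at most one bit on the source for which they are designed. For the Shannon code there is an equally simple bound when the design is wrong: the relative entropy is added to the one bit [1, Theorem 5.4.3]. This paper finds the corresponding bound for Huffman codes, and for the exponential Huffman codes that [2] uses to obtain robustness.

Codes are binary, logarithms are base $2$, and the source alphabet is $\{1,\dots,M\}$, where $M\ge2$ is finite but arbitrary. The nominal distribution $\mu$ has positive entries. For a prefix code with lengths $\ell_i$, put $\theta_i=2^{-\ell_i}$. Its redundancy under the true distribution $\nu$ is
$$r(\ell,\nu)=\mathbb E_\nu(\ell)-\mathbb H(\nu).$$
Its *exponential redundancy* of order $\alpha>1$ is the Rényi divergence
$$\mathbb D_\alpha(\mu\|\theta)=\frac{\log V_\alpha}{\alpha-1},\qquad V_\alpha=\sum_i\mu_i^\alpha\,2^{(\alpha-1)\ell_i}.\tag{1}$$
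This is nondecreasing in $\alpha$ by Lyapunov's inequality for moments. We set $\mathbb D_1(\mu\|\theta)=r(\ell,\mu)$.

The two quantities are related by an identity from [2, Section II]. If $\nu^\circ_i=\mu_i^\alpha\theta_i^{1-\alpha}/V_\alpha$, then expanding $\mathbb D(\nu\|\nu^\circ)$ gives
$$r(\ell,\nu)=\frac{\alpha}{\alpha-1}\mathbb D(\nu\|\mu)+\mathbb D_\alpha(\mu\|\theta)-\frac{\mathbb D(\nu\|\nu^\circ)}{\alpha-1}.\tag{2}$$

For $\beta\ge0$, call a prefix code *$\beta$-optimal* for $\mu$ if it minimizes $\mathbb D_{1+\beta}(\mu\|\theta)$. The case $\beta=0$ is ordinary Huffman coding. The method of [2] for minimax redundancy selects a $\beta$-optimal code with $\beta>0$. The Shannon code has $\mu_i/\theta_i<2$, so the minimum of $\mathbb D_{1+\beta}$ is at most $1$. Thus (2), with $\alpha=1+\beta$, guarantees
$$r(\ell,\nu)\le\Big(1+\frac1\beta\Big)\mathbb D(\nu\|\mu)+1.\tag{3}$$
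This guarantee becomes vacuous as $\beta\to0$.

Put $\gamma=1+\beta$. The exponential Huffman algorithm starts with weights $\mu_i$ and repeatedly replaces the two smallest weights $a,b$ by
$$m(a,b)=\big(2^\beta(a^\gamma+b^\gamma)\big)^{1/\gamma}.\tag{4}$$
Its output is $\beta$-optimal [3]–[5]; this form of the rule appears in [6]. We need the algorithm only to verify our examples.

### B. Objectives

We examine three ways of asking how far (3) can be improved. In each, $\beta$ is fixed, and the worst case is taken over all $M$, all $\mu$, and all $\beta$-optimal codes $\ell$ for $\mu$.

*Worst-Case Exponential Redundancy:* Identity (2) holds at every order, including orders above the one the code was designed for. This leads to
$$C_\beta(\alpha)=\sup_{\mu,\ell}\mathbb D_\alpha(\mu\|\theta).\tag{5}$$
Section II determines (5) for all $\beta\ge0$ and $\alpha>1$. In particular, the one-bit bound for ordinary Huffman codes persists exactly up to order $3$.

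*Linear Mismatch Bounds:* Here we ask for the pairs $(\lambda,C)$ such that
$$r(\ell,\nu)\le\lambda\,\mathbb D(\nu\|\mu)+C\quad\text{for all }\mu,\ell,\nu.\tag{6}$$
Section III finds all of them. For ordinary Huffman codes, the least slope compatible with $C=1$ is $3/2$:
$$\boxed{\ \mathbb E_\nu(\ell)\le\mathbb H(\nu)+\tfrac32\,\mathbb D(\nu\|\mu)+1.\ }\tag{7}$$
For every $\beta>0$, the least such slope is strictly smaller than the one in (3).

*Worst-Case Redundancy over a Ball:* For a radius of $R$ bits, consider
$$\Psi_\beta(R)=\sup_{\mu,\ell}\ \sup_{\{\nu;\,\mathbb D(\nu\|\mu)\le R\}}r(\ell,\nu).\tag{8}$$
Section III determines (8) above an explicit radius, and also for $\beta=0$ and $R\le0.3$. At the remaining radii we give upper and lower bounds.

### C. Literature Review

Katona and Nemetz [7] showed that a Huffman codeword can be about $1/\log\phi\approx1.44$ times as long as the self-information of its symbol, where $\phi$ is the golden ratio. Gawrychowski and Gagie [8] used Fibonacci sources to point out that Huffman codes therefore satisfy no bound (6) with $\lambda=1$. Their example rules out every $\lambda<1/\log\phi$. Our geometric examples adapt this idea to the rule (4).

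The closest earlier upper bound we know is due to Schack [9]. For a Huffman code, he showed that the symbols with $\ell_i+\log\mu_i>z$ have total probability less than $2^{-s(z-2)+2}$, where $s\approx2.27$. Integrating this bound shows that $C_0(\alpha)$ is finite for $\alpha<1+s$. The critical order for $\beta=0$ is thus implicit in [9]. The integration gives an upper bound of about $4.4$ for $C_0(3)$, whose value we show to be $1$.

Bounds on exponential objectives at the order for which the code is optimized appear in [6], [10], and [11]. Our concern is with higher orders. The proof begins by summing the imbalances of ordered sibling pairs, an idea from Gallager's bound on average redundancy [12]. The induction that turns these sums into exact constants is, to our knowledge, new.

## II. Worst-Case Exponential Redundancy

Recall the quantity $C_\beta(\alpha)$ in (5). Its value is governed by the number $\sigma$ defined by
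$$m(\sigma,1)=\sigma^2.\tag{9}$$
Equivalently, $\rho=\sigma^\gamma$ is the positive root of $\rho^2=2^\beta(\rho+1)$. Hence $2^\beta<\rho<2^\beta+1$ and $1<\sigma<2$. When $\beta=0$, we have $\sigma=\phi$.

Define
$$G(\alpha)=\frac{\sigma^\alpha-2^{\alpha-1}}{(\sigma-1)^\alpha},\qquad \alpha_\beta^*=\frac1{1-\log\sigma},\tag{10}$$
so that $G(\alpha)>0$ exactly when $\alpha<\alpha_\beta^*$.

We first locate the point at which $G$ crosses $1$. Minkowski's inequality gives
$$\sigma^2=m(\sigma,1)\le m(1,1)+m(\sigma-1,0)=2+(\sigma-1)m(1,0).$$
Since $m(1,0)=2^{\beta/\gamma}\ge1$, it follows that
$$\sigma(\sigma-1)\le(2-\sigma)+(\sigma-1)2^{\beta/\gamma}\le2^{\beta/\gamma},\tag{11}$$
and the last inequality is strict for $\beta>0$.

Now $G(\alpha)-1$ has the same sign as
$$1-(1-1/\sigma)^\alpha-\tfrac12(2/\sigma)^\alpha .$$
This function is strictly concave, vanishes at $1$, and is negative at $\alpha_\beta^*$. For $\beta>0$, (11) gives
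$$G(\gamma)=\frac{2^\beta}{(\sigma(\sigma-1))^\gamma}>1.$$
For $\beta=0$,
$$G(3)=\phi^3(\phi^3-4)=(\sqrt5+2)(\sqrt5-2)=1.$$
In either case there is a unique $\alpha_\beta>1$ with $G(\alpha_\beta)=1$. It satisfies $\gamma<\alpha_\beta<\alpha_\beta^*$, and $G(\alpha)<1$ for $\alpha>\alpha_\beta$. In particular, $\alpha_0=3$ and $\alpha_0^*\approx3.27$.

**Theorem 1.** *For every $\beta\ge0$,*
$$C_\beta(\alpha)=\begin{cases}1,&1<\alpha\le\alpha_\beta,\\[2pt]1-\dfrac{\log G(\alpha)}{\alpha-1},&\alpha_\beta\le\alpha<\alpha_\beta^*,\\[6pt]\infty,&\alpha\ge\alpha_\beta^*.\end{cases}$$

The rest of this section proves the theorem. Throughout, $c=2^{\alpha-1}$.

*The examples.* The source $(1-t,t)$ has lengths $(1,1)$. Letting $t\to0$ gives $C_\beta(\alpha)\ge1$.

Next consider the truncated geometric source
$$\mu^{(M)}_i=\frac{(\sigma-1)\sigma^{-i}}{1-\sigma^{-M}},\qquad 1\le i\le M.\tag{12}$$
The algorithm is scale-invariant, so we may run it on the weights $\sigma^{-i}$. Put $s_M=\sigma^{-M}$ and $s_j=m(\sigma^{-j},s_{j+1})$. Downward induction using (9) gives $s_j<\sigma^{2-j}$.

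Thus, when the remaining weights are $\sigma^{-1},\dots,\sigma^{1-j},s_j$, the last two are strictly smaller than the others. Whatever its tie-breaking rule, the algorithm returns $\ell_i=\min(i,M-1)$. Consequently
$$\liminf_{M\to\infty}V_\alpha\ge(\sigma-1)^\alpha\sum_{i\ge1}(c\sigma^{-\alpha})^i.\tag{13}$$
The right side is $c/G(\alpha)$ for $\alpha<\alpha_\beta^*$ and is infinite otherwise. This proves all the lower bounds.

*Reduction to one weight per level.* Let $\alpha>1$ with $\alpha\ge\gamma$, and take the tree of any $\beta$-optimal code. By optimality, every internal node has two children. Give leaf $i$ weight $\mu_i$. Give an internal node $v$ weight $w_v=m(a_v,b_v)$, where $a_v\ge b_v$ are its children's weights. Write $d(v)$ for the depth of $v$.

Permuting subtrees rooted at a common depth changes no codeword length. Working upward from the deepest level, we may therefore arrange that siblings are consecutive in a nonincreasing list of the weights at their depth.

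In the resulting tree, $d(u)<d(v)$ implies $w_u\ge w_v$. If $u$ is an ancestor of $v$, this follows from $m(a,b)\ge\max(a,b)$. Otherwise, exchange the two subtrees. For $\beta>0$, this changes $V_\gamma$ by
$$(w_u^\gamma-w_v^\gamma)\big(2^{\beta d(v)}-2^{\beta d(u)}\big).$$
For $\beta=0$, it changes the average length by $(w_u-w_v)(d(v)-d(u))$. Optimality requires the change to be nonnegative.

Let $x_d$ be the largest weight at depth $d$, with $x_d=0$ beyond the height $n$ of the tree. All weights at depth $d$ lie in $[x_{d+1},x_d]$. Considering the parent of a heaviest node at depth $d+1$ gives
$$x_d\ge m(x_{d+1},x_{d+2}).\tag{14}$$

We use two measures of the imbalance of a sibling pair:
$$\Delta(a,b)=c(a^\alpha+b^\alpha)-m(a,b)^\alpha,\qquad \delta(a,b)=m(a,b)-a-b.$$
Telescoping over the internal nodes yields
$$V_\alpha=x_0^\alpha+\sum_v c^{d(v)}\Delta(a_v,b_v),\qquad 1=x_0-\sum_v\delta(a_v,b_v).\tag{15}$$

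Let $F$ be either $\Delta$ or $\delta$. It is symmetric and vanishes on the diagonal, so its first derivatives vanish there too. The mixed derivative of $(a^\gamma+b^\gamma)^q$ has the sign of $q-1$ for $q>0$. Since $\alpha/\gamma\ge1\ge1/\gamma$, we have $\partial_1\partial_2F\le0$. Therefore
$$F(a,b)=\iint_{b<s<t<a}\big(-\partial_1\partial_2F(t,s)\big)\,ds\,dt$$
has a nonnegative integrand. The formula extends to $b=0$ by continuity.

As a function of the interval $[b,a]$, then, $F$ is nonnegative and increases under inclusion. Its sum over subintervals with disjoint interiors is at most its value on the whole interval.

For internal nodes $v$ at depth $d$, the intervals $[b_v,a_v]$ have disjoint interiors and lie in $[x_{d+2},x_{d+1}]$. Hence
$$\sum_{v:\,d(v)=d}F(a_v,b_v)\le F(x_{d+1},x_{d+2}).\tag{16}$$
Set $E_n=\Lambda_n=0$ and, for $d<n$,
$$E_d=\Delta(x_{d+1},x_{d+2})+cE_{d+1},\qquad \Lambda_d=\delta(x_{d+1},x_{d+2})+\Lambda_{d+1}.$$
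Then (15) and (16) give
$$V_\alpha\le x_0^\alpha+E_0,\qquad x_0-\Lambda_0\le1.\tag{17}$$

*The induction.* Now fix $\alpha\in[\alpha_\beta,\alpha_\beta^*)$ and put
$$K=\frac c{G(\alpha)},\qquad k=K^{1/\alpha},\qquad \eta=\frac1{\sigma(\sigma-1)}.$$
We must show that $V_\alpha\le K$. From $G(\alpha)\le1$ and (11),
$$k\ge c^{1/\alpha}\ge1,\qquad 2^\beta\eta^\gamma\ge1,\qquad k\eta\ge2^{1/\gamma-1/\alpha}\ge1.\tag{18}$$
We also have
$$\big(c(y^\alpha+Kp^\alpha)\big)^{1/\alpha}\le k(y+p)\qquad\text{for }0\le p\le\frac y{\sigma-1}.\tag{19}$$
Indeed, the left side is convex in $p$ and the right side is linear. At $p=0$ the inequality follows from $K\ge c$. At $p=y/(\sigma-1)$ it is an equality, because $K=c(\sigma-1)^\alpha/(\sigma^\alpha-c)$.

For nonnegative $w,E,\Lambda$, say that $w$ *covers* $(E,\Lambda)$ if
$$(w^\alpha+E)^{1/\alpha}\le k\min\{\eta w,\ w-\Lambda\}.$$
Covering is preserved when $E$ or $\Lambda$ decreases. It is also preserved when $w$ increases. This follows from (18) and the fact that $z\mapsto(z^q+A)^{1/q}$ has slope at most $1$ for $q\ge1$ and $A\ge0$.

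**Lemma.** *Let $x\ge y\ge0$. If $\min\{x,\sigma y\}$ covers $(E,\Lambda)$, then $\min\{m(x,y),\sigma x\}$ covers*
$$\big(\Delta(x,y)+cE,\ \delta(x,y)+\Lambda\big).$$

*Proof.* By (9), $m(x,x/\sigma)=\sigma x$. If $y>x/\sigma$, replacing $y$ by $x/\sigma$ changes neither minimum and can only increase $\Delta(x,y)$ and $\delta(x,y)$. We may therefore assume $x\ge\sigma y$.

The hypothesis now says that $\sigma y$ covers $(E,\Lambda)$. The desired conclusion is
$$N(x):=\big(c(x^\alpha+y^\alpha+E)\big)^{1/\alpha}\le k\min\{\eta\,m(x,y),\ x+y-\Lambda\}.\tag{20}$$

First let $x=\sigma y$, and put $p=\min\{y/(\sigma-1),\,x-\Lambda\}$. The hypothesis gives $p\ge0$ and $x^\alpha+E\le Kp^\alpha$. By (19), $N(x)\le k(y+p)$. This is (20), since
$$y+\frac{y}{\sigma-1}=\eta\sigma^2y=\eta\,m(x,y).$$

Now increase $x$, keeping $y,E,\Lambda$ fixed. The slope of $N$ is at most $c^{1/\alpha}\le k$, so $N(x)\le k(x+y-\Lambda)$ remains true.

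For the other inequality, use $x^\gamma$ as the variable. In this variable, $N^\gamma$ has slope at most $c^{\gamma/\alpha}\le k^\gamma$. The function $(k\eta\,m(x,y))^\gamma$ is linear in it, with slope $k^\gamma\eta^\gamma2^\beta\ge k^\gamma$. Hence $N(x)\le k\eta\,m(x,y)$ also remains true. ∎

We claim that $\min\{x_d,\sigma x_{d+1}\}$ covers $(E_d,\Lambda_d)$ for every $d\le n$. At $d=n$, this says that $0$ covers $(0,0)$. The step from $d+1$ to $d$ is the lemma with $(x,y)=(x_{d+1},x_{d+2})$, followed by (14).

In particular, $x_0$ covers $(E_0,\Lambda_0)$. By (17),
$$V_\alpha^{1/\alpha}\le(x_0^\alpha+E_0)^{1/\alpha}\le k(x_0-\Lambda_0)\le k.$$
This proves the upper bound on $[\alpha_\beta,\alpha_\beta^*)$. At $\alpha_\beta$ the bound is $1$, so monotonicity of (1) gives the upper bound at all smaller orders. The proof of Theorem 1 is complete.

## III. Worst-Case Redundancy for Uncertain Sources

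Recall the linear bounds (6), and define
$$\lambda_\beta=\frac{\alpha_\beta}{\alpha_\beta-1},\qquad \kappa_\beta=\frac{\alpha_\beta^*}{\alpha_\beta^*-1}=\frac1{\log\sigma}.$$
For $\lambda>1$ and $\alpha=\lambda/(\lambda-1)$, identity (2) gives
$$\max_\nu\big[r(\ell,\nu)-\lambda\mathbb D(\nu\|\mu)\big]=\mathbb D_\alpha(\mu\|\theta).$$
The least constant in (6) is thus $C_\beta(\alpha)$. It is infinite at $\lambda=\kappa_\beta$, which also rules out every smaller slope. We obtain the following.

**Theorem 2.** *Fix $\beta\ge0$. The bound (6) holds for all $\beta$-optimal binary codes if and only if*
$$\lambda>\kappa_\beta\quad\text{and}\quad C\ge C_\beta\!\left(\frac{\lambda}{\lambda-1}\right).$$
*It never holds with $C<1$, and it holds with $C=1$ exactly when $\lambda\ge\lambda_\beta$. In particular, $\lambda_0=3/2$, which gives (7).*

The table compares these slopes with (3). The numerical values are rounded.

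| $\beta$ | Slope in (3) | Least slope with $C=1$, $\lambda_\beta$ | Infimum of slopes with finite $C$, $\kappa_\beta$ |
|---|---|---|---|
| 0 | $\infty$ | $3/2$ | 1.440 |
| 1 | 2 | 1.415 | 1.379 |
| 2 | 1.5 | 1.340 | 1.321 |
| 4 | 1.25 | 1.229 | 1.225 |

For $\beta>0$, the inequalities $\rho<2^\beta+1$ and $\alpha_\beta>\gamma$ give
$$\frac{1+\beta}{\log(2^\beta+1)}<\kappa_\beta<\lambda_\beta<\frac{1+\beta}{\beta}.$$
Thus (3) can always be improved. For large $\beta$, however, its slope can be lowered only by an exponentially small amount, whatever additive constant is allowed.

We now turn to the ball problem (8). Let $\nu^L$ be the geometric distribution on the positive integers with mean $L>1$. Its entropy is
$$g(L)=L\log L-(L-1)\log(L-1).$$
Its divergence from $\mu^{(\infty)}_i=(\sigma-1)\sigma^{-i}$ is
$$\bar R(L)=L\log\sigma-\log(\sigma-1)-g(L).$$
Since $\bar R'(L)=\log\sigma-\log\frac L{L-1}$, this function increases strictly to infinity on $L>\sigma/(\sigma-1)$. Put
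$$L_\beta=\Big(\frac\sigma{\sigma-1}\Big)^{\alpha_\beta},\qquad R_\beta=\bar R(L_\beta).$$
For ordinary Huffman codes, $L_0=\phi^6$ and $R_0\approx7.585$.

**Theorem 3.** *Fix $\beta\ge0$.*

*(a) For every $R\ge0$,*
$$1+\kappa_\beta R\le\Psi_\beta(R)\le1+\lambda_\beta R.$$

*(b) If $R\ge R_\beta$, and $L\ge L_\beta$ solves $\bar R(L)=R$, then*
$$\Psi_\beta(R)=L-g(L).$$
*At $R=R_\beta$, this equals the upper bound in (a).*

*(c) If $\beta=0$ and $0\le R\le0.3$, then the lower bound in (a) is exact:*
$$\Psi_0(R)=1+R/\log\phi.$$

Below, $h$ denotes binary entropy and $\mathbf d$ binary divergence.

*Proof of (a).* The upper bound follows from Theorem 2. At $R=0$, the two-symbol example gives the lower bound.

For $R>0$, scale the source (12) by $t\le1/5$ and add a symbol of probability $1-t$. The root weight for (12) is less than $\sigma^2\mu_1^{(M)}<4$, so the new symbol is merged last. It receives length $1$, and symbol $M$ receives length $M$.

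Let $\nu$ put mass $1-t$ on the new symbol and $t$ on symbol $M$. Its divergence from the nominal source is $t\log(1/\mu_M^{(M)})$, and its redundancy is $1-h(t)+t(M-1)$. Choose
$$t=\frac R{\log(1/\mu_M^{(M)})}=\frac R{M\log\sigma+O(1)}.$$
As $M\to\infty$, we have $t\to0$, and the redundancy tends to $1+\kappa_\beta R$. ∎

*Proof of (b).* Choose $\alpha$ so that $2^{\alpha-1}\sigma^{-\alpha}=1-1/L$. As $L$ ranges over $[L_\beta,\infty)$, this $\alpha$ ranges over $[\alpha_\beta,\alpha_\beta^*)$.

For the source $\mu^{(\infty)}$ with lengths $\ell_i=i$, the distribution $\nu^\circ$ is $\nu^L$, and $V_\alpha$ is the right side of (13). All the series in (2) converge, so
$$L-g(L)=\frac\alpha{\alpha-1}\bar R(L)+C_\beta(\alpha).\tag{21}$$
By Theorem 2, the right side is an upper bound on $\Psi_\beta(R)$. At $L=L_\beta$ it equals $1+\lambda_\beta R_\beta$.

For the lower bound, take $\sigma/(\sigma-1)<L'<L$. Use $\mu^{(M)}$ as the nominal source, and $\nu^{L'}$ conditioned on $\{1,\dots,M\}$ as the true source. The divergence tends to $\bar R(L')<R$, so the true source is in the ball for large $M$. The redundancy tends to $L'-g(L')$. Now let $L'\uparrow L$. ∎

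*Proof of (c).* We first refine the bound at order $2$. With $\beta=0$ and $\alpha=2$, we have $\Delta(x,y)=(x-y)^2$. We claim that
$$E_d\le\min\{x_d,\tfrac32x_{d+1}\}^2.$$
This holds at $d=n$. Assuming it at $d+1$, and writing $x=x_{d+1}$ and $y=x_{d+2}$, we get
$$E_d\le(x-y)^2+2\min\{x,\tfrac32y\}^2.$$
The right side is at most $(x-y)^2+3xy\le(x+y)^2\le x_d^2$. It is also convex in $y$ on each of $[0,2x/3]$ and $[2x/3,x]$. Its values at the three endpoints are $x^2$, $19x^2/9$, and $2x^2$, all at most $9x^2/4$. This proves the claim.

Let the children of the root have probabilities $1-b$ and $b$, where $b\le1/2$. Keep the root term of (15) exact, apply (16) at the other depths, and use $x_2\le b$. This gives
$$V_2\le1+(1-2b)^2+2\min\{1-b,\tfrac32b\}^2.$$
Fix $\nu$ in the ball.

Suppose first that $b\ge1/10$. The last bound is convex on each of $[1/10,2/5]$ and $[2/5,1/2]$, and checking the endpoints gives $V_2\le1.76$. Since $\log1.76<0.82$, $\kappa_0>1.44$, and $R\le0.3$, identity (2) yields
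$$r(\ell,\nu)\le2R+0.82\le1+\kappa_0R.$$

Now suppose that $b<1/10$. The heavier child is a leaf, since otherwise $1-b\le2x_2\le2b$. Let $t$ be the $\nu$-probability of the lighter subtree. If $t=0$ or that subtree is a leaf, then $r(\ell,\nu)\le1$.

Otherwise the subtree is an optimal code for the conditional nominal source. Let $r'$ and $D'$ be the redundancy and divergence of the conditional true source. The chain rules give
$$r(\ell,\nu)=1-h(t)+tr',\qquad \mathbf d(t\|b)+tD'\le R.$$
We must have $t<1/2$, because $\mathbf d(\frac12\|\frac1{10})=\log\frac53>0.3$. By concavity, $-(1-t)\log(1-t)\ge t$ on $[0,1/2]$. Hence $h(t)\ge t\log(1/t)+t$.

Take $\alpha=3t+(1-t)\alpha_0^*$. Convexity of $\alpha/(\alpha-1)$ and concavity of $1-2^{\alpha-1}\phi^{-\alpha}$ give
$$\frac\alpha{\alpha-1}\le\kappa_0+t(\tfrac32-\kappa_0),\qquad G(\alpha)=\phi^{2\alpha}\big(1-2^{\alpha-1}\phi^{-\alpha}\big)\ge\phi^6\cdot t\phi^{-6}=t.$$
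Thus $C_0(\alpha)\le1+\frac12\log(1/t)$. Applying Theorem 2 to the subtree and using $tD'\le R$, we conclude that
$$r(\ell,\nu)\le1+\kappa_0R+t\Big[(\tfrac32-\kappa_0)R-\tfrac12\log\tfrac1t\Big].$$
The bracket is negative, which completes the proof. ∎

As $R\to\infty$, we have $g(L)=\log(eL)+o(1)$ and $L\sim\kappa_\beta R$. Part (b) therefore gives
$$\Psi_\beta(R)=\kappa_\beta R+(\kappa_\beta-1)\log(e\kappa_\beta R)+\kappa_\beta\log(\sigma-1)+o(1).\tag{22}$$
Since $\kappa_\beta>1$, no fixed finite $\beta$ matches the Shannon code's guarantee of $R+1$ on large balls. The upper bounds above apply to whichever $\beta$ a design procedure selects. The lower bounds concern fixed $\beta$, and do not apply to a procedure that retunes $\beta$ for each $\mu$ and $R$.

Finally, these results measure how much robust design can save over ordinary Huffman coding. Consider the Gawrychowski–Gagie utility of [2],
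$$J_R(\ell)=\sup_{\{\nu;\,\mathbb D(\nu\|\mu)\le R\}}\big[r(\ell,\nu)-\mathbb D(\nu\|\mu)\big].$$
Its minimum over prefix codes lies in $[0,1]$, as one sees by taking $\nu=\mu$ and by using the Shannon code. By (7), replacing a Huffman code with a minimizer of $J_R$ saves at most $1+R/2$ bits, at every radius.

For $R\ge R_0$, the supremum of $J_R$ over all nominal sources and their Huffman codes is exactly $\Psi_0(R)-R$. The lower bound follows from $\mathbb D(\nu\|\mu)\le R$, and the upper bound from Theorem 2 and (21). The largest possible saving is within one bit of this value. By (22), it is
$$\Big(\frac1{\log\phi}-1\Big)(R+\log R)+O(1)\qquad(R\to\infty).$$
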